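\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{condition}{Condition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\pr}{P}

\title{A Short Proof of the Consistency of G-Estimation\\ in the Presence of Nonadherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A dynamic treatment regime (DTR) selects each of a patient's treatments using the information gathered up to that point. Spicker, Wallace, and Yi adapted G-estimation of optimal DTRs to data that record the treatment prescribed in place of the treatment taken. Their consistency proof finds the conditional mean of every pseudo outcome by backwards induction. We show that these conditional means are not needed. A one-line identity, summed over the stages, gives the mean of the estimating function, and consistency follows from the uniform law of large numbers. The argument allows any number of stages, nonlinear contrasts, tailoring on past treatment, and exceptional laws. The original theorem presupposes accurately constructed pseudo outcomes. Our calculation shows exactly how much accuracy is required, and a two-stage example shows that the requirement cannot be removed.
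\end{abstract}

\section{Introduction}
In precision medicine, the choice of treatment is allowed to depend on what is known about the patient. When choices are made repeatedly, the rules that govern them form a dynamic treatment regime (DTR), and a regime that maximizes the mean outcome is called \emph{optimal} \citep{Murphy2003,Robins2004}. \emph{G-estimation} learns an optimal DTR by solving one estimating equation for each decision, from the last to the first \citep{Robins2004}.

These equations call for accurate data. Errors in the covariates are studied by \citet{SpickerWallace}. \emph{Nonadherence} instead affects the treatment variable, since what a patient takes may differ from what was prescribed. \citet{Robins1994} used structural nested mean models to correct for noncompliance in randomized trials. For optimal DTRs with the true treatment unobserved, Spicker, Wallace, and Yi \citep{SWY} proposed \emph{modified G-estimation}, which replaces the treatment indicator by its probability given the recorded data. Their main result, Theorem~1 of \citep{SWY}, is that this estimator is consistent.

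Theirs is the only earlier proof that we know. It uses backwards induction to obtain the regression of each pseudo outcome on the recorded data. The base case is a chain of seven equalities, and the inductive step is a chain of eleven that passes from the recorded history to the true history and back. Two further conditioning steps show that the estimating function is unbiased.

We work with unconditional means, holding fixed the weight that multiplies one estimating equation. Against that weight, the correction for each current or later treatment has the same mean as a difference of two terms, and the sum of these differences collapses. There is no inductive hypothesis, no separate case for the last stage, and no regression of a pseudo outcome to compute. The additional independence assumption invoked in the original proof, Condition~3.3 of \citep{SWY}, plays no part in the calculation.

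Telescoping sums of this kind are well known when the treatments are observed. They underlie the regret decomposition of \citet{Murphy2003} and Theorem~3.1 of \citet{Robins2004}, a version of which is Lemma~6 of \citet{LewisSyrgkanis}. In reinforcement learning they give the performance difference lemma \citep{KakadeLangford}. We borrow this idea, but use none of those results. Our observation is that under nonadherence the sum can be taken entirely in the unobserved true history. The passage from unbiasedness to consistency is the usual one for estimating equations \citep[Section~5.2]{vdV}, and we write it out.

Two hypotheses are left outside the theorem statement in \citep{SWY}. Its proof takes for granted that the equations are regular and have a unique population root, and its Section~3.5 explains that the theorem depends on accurate pseudo outcomes. We state both. Without either one the statement is false. Under regularity our criterion for consistency is necessary as well as sufficient, so it covers every case in which the conclusion holds.

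\section{Methodology}
\subsection{Optimal Dynamic Treatment Regimes}
We follow the notation of \citep{SWY}. At stages $j=1,\dots,K$ a patient presents covariates $X_j$ and takes a treatment $A_j\in\{0,1\}$. The history is $H_j=(X_1,A_1,\dots,A_{j-1},X_j)$ and the final outcome is $Y$. Starting from $V_{K+1}=Y$, define
\begin{equation}\label{eq:value}
E[V_{j+1}\mid H_j,A_j]=\nu_j+A_jC_j,\qquad V_j=\nu_j+C_j^+,
\end{equation}
where $x^+=\max(x,0)$. The \emph{treatment-free component} $\nu_j$, the \emph{contrast} $C_j$, and the \emph{value function} $V_j$ are functions of $H_j$, and we suppress their arguments. With $A_j^{\text{opt}}=I(C_j>0)$ we have $C_j^+=A_j^{\text{opt}}C_j$. The usual causal assumptions (no unmeasured confounding, stable unit treatment values, and positivity) make $A_j^{\text{opt}}$ the optimal treatment. We need them only for that interpretation.

\subsection{Nonadherence}
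The analyst sees the prescriptions $A_j^*\in\{0,1\}$. Write $H_j^*=(X_1,A_1^*,\dots,A_{j-1}^*,X_j)$ for the recorded history and $O_j=(H_j^*,A_j^*)$. Let
\[
p_j=\pr(A_j^*=1\mid H_j^*),\qquad \pi_j^*=\pr(A_j=1\mid O_j),\qquad C_j^*=E[C_j\mid O_j,A_j=1].
\]
Because $A_j$ is binary, these definitions give
\begin{equation}\label{eq:product}
\pi_j^*C_j^*=E[A_jC_j\mid O_j].
\end{equation}
A contrast model $C_j^*(\psi_j)$ is a function of $O_j$ and a parameter $\psi_j$. It is \emph{correctly specified} if $C_j^*(\psi_j^0)=C_j^*$ at the true parameter $\psi_j^0$. Where $\pi_j^*=0$, we take this equality as the definition of $C_j^*$. We write $\Psi=(\psi_1,\dots,\psi_K)$, with true value $\Psi^0$.

\section{G-Estimation with Nonadherence}
\subsection{Consistency of Modified G-Estimation}\label{sec:main}
Choose functions $\theta_j^*$ and $\lambda_j^*$ of $H_j^*$, the first scalar and the second of the dimension of $\psi_j$, and call $W_j=\lambda_j^*(A_j^*-p_j)$ the stage $j$ \emph{weight}. The pseudo outcomes are
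\[
\widetilde V_{K+1}=Y,\qquad \widetilde V_k=\widetilde V_{k+1}+D_k(\psi_k)-\pi_k^*C_k^*(\psi_k).
\]
In \citep{SWY} the added term is $D_k(\psi_k)=A_k^{\text{opt}}C_k^*(\psi_k)$, which becomes $C_k^*(\psi_k)^+$ when the optimal treatment is read from the fitted model. Section~3.5 of that paper offers a third choice. We leave $D_k$ general in order to treat all three together, and abbreviate $D_k(\psi_k^0)$ to $D_k$.

One individual contributes $W_j\{\widetilde V_{j+1}-\pi_j^*C_j^*(\psi_j)+\theta_j^*\}$ to the stage $j$ estimating equation. Written out, this is
\begin{equation}\label{eq:u}
u_j(\Psi)=W_j\Big\{Y+\theta_j^*+\sum_{k>j}D_k(\psi_k)-\sum_{k\ge j}\pi_k^*C_k^*(\psi_k)\Big\}.
\end{equation}
Let $U_j^*(\Psi)$ be the sum of \eqref{eq:u} over $n$ individuals. Since $U_j^*$ involves only $\psi_j,\dots,\psi_K$, solving the equations from stage $K$ down is the same as finding a root $\widehat\Psi_n$ of $U^*=(U_1^*,\dots,U_K^*)$. The following two conditions are those of the original theorem.

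\begin{condition}\label{cond:1}
For each $j$, $E[V_{j+1}\mid H_j,A_j,A_1^*,\dots,A_j^*]=E[V_{j+1}\mid H_j,A_j]$.
\end{condition}

Once the covariates and the treatments actually taken are given, the prescriptions have no further bearing on the mean of the next value function.

\begin{condition}\label{cond:2}
For each $j$, $E[\nu_j\mid H_j^*,A_j^*]=E[\nu_j\mid H_j^*]$.
\end{condition}

Among patients with the same recorded history, the two prescription groups have the same mean treatment-free component.

By \emph{regularity} we mean the customary sampling, moment, and identification assumptions.
\begin{itemize}
\item[(R1)] Individuals are independent and identically distributed.
\item[(R2)] Each $\psi_k$ ranges over a closed subset of a Euclidean space, on which $C_k^*(\cdot)$ and $D_k(\cdot)$ are continuous. For all $j$ and $k$, $E[(1+\|W_j\|)|T|]<\infty$ when $T$ is $Y$, $\nu_k$, $C_k$, $\theta_k^*$, or the supremum of $|C_k^*(\cdot)|+|D_k(\cdot)|$ over a bounded set.
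\item[(R3)] For each $j$, $E[W_j\pi_j^*\{C_j^*(\psi_j)-C_j^*(\psi_j^0)\}]=0$ only if $\psi_j=\psi_j^0$.
\end{itemize}
Assumption (R3) is the uniqueness asserted at the end of the proof in \citep{SWY}. It has to be assumed, since with $\lambda_j^*=0$ every $\psi_j$ is a root.

Finally, we call the pseudo outcomes \emph{exact} if
\begin{equation}\label{eq:exact}
E[D_k-C_k^+\mid O_{k-1}]=0,\qquad k=2,\dots,K.
\end{equation}
This is the accuracy that the original proof uses: with $D_k=A_k^{\text{opt}}C_k^*$, it is equivalent to the fifth equality of the inductive step. Section~\ref{sec:pseudo} verifies it in the settings for which \citep{SWY} claims valid pseudo outcomes.

\begin{theorem}\label{thm:main}
Assume Conditions~\ref{cond:1} and~\ref{cond:2} and regularity. At every stage, let $p_j$ and $\pi_j^*$ be known and let $C_j^*(\psi_j)$ be correctly specified. Then
\begin{equation}\label{eq:bias}
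E[u_j(\Psi^0)]=b_j,\qquad\text{where}\quad b_j=\sum_{k>j}E[W_j(D_k-C_k^+)].
\end{equation}
\begin{itemize}
\item[(i)] If the pseudo outcomes are exact, or more generally if every $b_j=0$, then almost surely every bounded sequence of roots $\widehat\Psi_n$ converges to $\Psi^0$.
\item[(ii)] If some $b_j\ne0$, then almost surely no sequence of roots has $\Psi^0$ as a limit point.
\end{itemize}
\end{theorem}

Part (i) contains the consistency theorem of \citep{SWY}. The proof is in Appendix~\ref{app}. It asks only for continuity in the parameter, so exceptional laws, under which $\pr(C_j=0)>0$, need no separate treatment.

Boundedness is necessary for convergence, and it is automatic on a compact parameter space. It is also automatic for linear models $C_j^*(\psi_j)=Z_j^\intercal\psi_j$ with unrestricted parameters. There (R3) says that $M_j=E[W_j\pi_j^*Z_j^\intercal]$ is invertible. Its sample version $\widehat M_j$ converges to it almost surely, so for large $n$ there is exactly one root, given by
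\[
\widehat\psi_j=\widehat M_j^{-1}\,\frac1n\sum_{i=1}^nW_{i,j}\big(\widetilde V_{i,j+1}+\theta_{i,j}^*\big),\qquad j=K,\dots,1.
\]
By (R2) and the strong law, each of these sequences is bounded once those for the later stages are.

\subsection{Estimated Nuisance Models}
The double robustness stated after Theorem~1 of \citep{SWY} follows from the same calculation. Let the functions entering \eqref{eq:u} come from working models with a finite-dimensional parameter $\eta$, and substitute an estimator $\widehat\eta_n$ that converges almost surely to some $\bar\eta$.

\begin{corollary}\label{cor:dr}
Assume Conditions~\ref{cond:1} and~\ref{cond:2}. Let each $u_j(\Psi,\eta)$ be continuous, with an integrable envelope for $\Psi$ in any bounded set and $\eta$ in a closed ball about $\bar\eta$. Suppose that at $\bar\eta$ regularity holds, the models for $\pi_j^*$ and $C_j^*$ are correct, and the pseudo outcomes are exact. If at each stage either $p_j(\bar\eta)=p_j$ or $\theta_j^*(\bar\eta)=-E[\nu_j\mid H_j^*]$, then almost surely every bounded sequence of roots converges to $\Psi^0$.
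\end{corollary}

Neither proof uses the fact that $A_j^*$ precedes $A_j$. Both results therefore apply to a treatment reported afterwards by the patient, provided that the hypotheses hold for the report.

\subsection{Exact and Inexact Pseudo Outcomes}\label{sec:pseudo}
Equation~\eqref{eq:exact} holds at stage $k$ whenever $D_k=E[C_k^+\mid O_k]$. This is so in each of the following settings.
\begin{itemize}
\item[(a)] The contrast involves no past treatment. Then $C_k^*=C_k$, and both $A_k^{\text{opt}}C_k^*$ and $(C_k^*)^+$ equal $C_k^+$, a function of $O_k$.
\item[(b)] More generally, $A_k^{\text{opt}}$ is a function of $O_k$, and $C_k^*=E[C_k\mid O_k]$ as in Condition~3.3 of \citep{SWY}. Then $A_k^{\text{opt}}C_k^*=E[C_k^+\mid O_k]\ge0$. Likewise $(1-A_k^{\text{opt}})C_k^*\le0$, so $(C_k^*)^+=A_k^{\text{opt}}C_k^*$.
\item[(c)] The contrast is arbitrary, with a correct model $C_k(H_k;\psi_k)$, and $D_k(\psi_k)=E[C_k(H_k;\psi_k)^+\mid O_k]$. This is the replacement term proposed in Section~3.5 of \citep{SWY}. Computing it requires the law, given $O_k$, of the past treatments that enter the contrast.
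\end{itemize}

When past treatment is used for tailoring, \citep{SWY} describes the plug-in pseudo outcomes as only approximately correct. The error can reverse a treatment decision, even if $A_k^{\text{opt}}$ is known. Take $K=2$ with no covariates, let $A_1^*$, $A_2^*$, and $B$ be independent Bernoulli$(1/2)$ variables, and set
\[
A_1=BA_1^*,\qquad A_2=A_2^*,\qquad Y=-A_1+A_2(4A_1-2).
\]
Then $\nu_2=-A_1$, $C_2=4A_1-2$, $C_2^+=2A_1$, $V_2=A_1$, $\nu_1=0$, and $C_1=1$. Condition~\ref{cond:1} holds because each $V_{j+1}$ is a function of $(H_j,A_j)$. Condition~\ref{cond:2} holds because $\nu_1=0$ and $A_2^*$ is independent of $(A_1,A_1^*)$. Condition~3.3 of \citep{SWY} holds as well, since $C_1$ is constant and $A_2=A_2^*$.

Here $\pi_1^*=A_1^*/2$ and $\pi_2^*=A_2^*$. The linear models with $Z_1=1$ and $Z_2=(1,A_1^*/2)^\intercal$ are correct, with $\psi_1^0=1$ and $\psi_2^0=(-2,4)^\intercal$. Taking $\lambda_j^*=Z_j$ and $\theta_j^*=0$ gives $M_1=1/8$ and the invertible matrix $M_2=E[Z_2Z_2^\intercal]/4$, so regularity holds. However, $C_2^*=2A_1^*-2$ and $A_2^{\text{opt}}=A_1$, so $A_2^{\text{opt}}C_2^*$ and $(C_2^*)^+$ are both identically zero. With either choice of $D_2$,
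\[
b_2=0,\qquad b_1=-E[(A_1^*-\tfrac12)\,2A_1]=-\tfrac14,
\]
and the estimator is inconsistent by Theorem~\ref{thm:main}(ii). The population equations have the unique root $\psi_2=\psi_2^0$, $\psi_1=1+b_1/M_1=-1$. The convergence argument in Appendix~\ref{app} then gives $\widehat\psi_1\to-1$ almost surely, although the true contrast is $+1$. With choice (c), the estimator is consistent.

\section{Discussion}
Modified G-estimation is consistent because the stage $j$ weight remains part of the record at every later stage. Against this weight, each imputed treatment effect has the same mean as the effect of the treatment actually taken, and the latter can be summed as under full adherence. All that survives is the error in the terms that stand for optimal future treatment.

We have not revisited asymptotic normality. It is derived in \citep{SWY} from unbiasedness by standard M-estimation theory under non-exceptional laws, and \eqref{eq:bias} supplies that unbiasedness. As in the original work, the adherence model must be correct.

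\appendix

\section{Proofs of Results}\label{app}
The only result we quote is the uniform law of large numbers \citep[Theorem~19.4 and Example~19.8]{vdV}. If $f,f_1,f_2,\dots$ are independent, identically distributed random continuous functions on a compact metric space and $E\sup_t\|f(t)\|<\infty$, then $n^{-1}\sum_{i\le n}f_i$ converges uniformly to $Ef$, almost surely. The limit is continuous by dominated convergence.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $j$. All means below exist by (R2). For $k\ge j$ the weight $W_j$ is a function of $O_k$, and hence of $(H_k,A_1^*,\dots,A_k^*)$. Applying \eqref{eq:product}, and then Condition~\ref{cond:1} with \eqref{eq:value}, gives
\begin{equation}\label{eq:key}
E[W_j\pi_k^*C_k^*]=E[W_jA_kC_k]=E[W_j(V_{k+1}-\nu_k)].
\end{equation}
Since $V_k-\nu_k=C_k^+$, we have $\sum_{k\ge j}(V_{k+1}-\nu_k)=Y-\nu_j+\sum_{k>j}C_k^+$. Summing \eqref{eq:key} over $k\ge j$ and substituting in the mean of \eqref{eq:u} therefore leaves
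\begin{equation}\label{eq:mean}
E[u_j(\Psi^0)]=b_j+E[W_j(\nu_j+\theta_j^*)].
\end{equation}
The last term is zero, because $E[\nu_j+\theta_j^*\mid O_j]$ is a function of $H_j^*$ by Condition~\ref{cond:2}, while $E[W_j\mid H_j^*]=0$. This proves \eqref{eq:bias}. Exact pseudo outcomes give $b_j=0$, as $W_j$ is a function of $O_{k-1}$ for every $k>j$.

Now let $m_j(\Psi)=E[u_j(\Psi)]$ and $m=(m_1,\dots,m_K)$. Apply the uniform law on the part of the parameter space within each closed ball of integer radius about the origin. Almost surely, $U^*/n$ converges to the continuous function $m$ uniformly on bounded sets, so every limit point of a sequence of roots is a zero of $m$. Since $m_j(\Psi^0)=b_j$, this proves (ii). For (i), let $\Psi\ne\Psi^0$ and take the largest $j$ with $\psi_j\ne\psi_j^0$. By \eqref{eq:u}, $b_j=0$, and (R3),
\[
m_j(\Psi)=-E[W_j\pi_j^*\{C_j^*(\psi_j)-C_j^*(\psi_j^0)\}]\ne0.
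\]
A bounded sequence of roots thus has no limit point other than $\Psi^0$, and so converges to it.
\end{proof}

For a nonlinear model, the choice $\lambda_j^*=\partial C_j^*(\psi_j)/\partial\psi_j$ makes the weight depend on $\psi_j$. Consistency with exact pseudo outcomes has the same proof in this case, since \eqref{eq:key} and \eqref{eq:mean} hold for each fixed weight $W_j(\psi_j)$. One takes $W_j(\cdot)$ to be continuous, reads (R3) with $W_j(\psi_j)$, and reads (R2) with the supremum of $\|W_j(\cdot)\|$ over a bounded set.

\begin{proof}[Proof of Corollary~\ref{cor:dr}]
Evaluate the working models at $\bar\eta$. Equation~\eqref{eq:mean} and the equality $b_j=0$ did not use $E[W_j\mid H_j^*]=0$, so they still hold. With Condition~\ref{cond:2} they give
\[
E[u_j(\Psi^0,\bar\eta)]=E\Big[\lambda_j^*\,\{p_j-p_j(\bar\eta)\}\,\{E[\nu_j\mid H_j^*]+\theta_j^*(\bar\eta)\}\Big]=0.
\]
By the uniform law in $(\Psi,\eta)$, almost surely every limit point of a sequence of roots solves $E[u_j(\Psi,\bar\eta)]=0$ for all $j$. As before, (R3) leaves $\Psi^0$ as the only solution.
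\end{proof}

\end{document}
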